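# Stochastic complexity and histograms: the range of the selection rule

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hall and Hannan (1988) proposed choosing the number of bins of a histogram by Rissanen's principle of stochastic complexity. If $N_k$ of the observations $x^n=(x_1,\dots,x_n)$ fall in the $k$th of $m$ equal subintervals of $[0,1]$, one chooses $m$ to maximize

$$g_{m,n}(x^n)=m^n\,\frac{\Gamma(m\alpha)}{\Gamma(n+m\alpha)}\prod_{k=1}^m\frac{\Gamma(N_k+\alpha)}{\Gamma(\alpha)}, \tag{1.1}$$

with $\alpha=1$. This is the marginal density of the data under a symmetric Dirichlet prior, and the choice $\alpha=\frac12$ gives the rule of Knuth (2019). Yu and Speed (1990, 1992) obtained (1.1) as a predictive code and described the almost sure behavior of its maximizer $\hat m_n$. It grows like $(n/\log n)^{1/3}$ for a smooth non-uniform density, and is eventually 1 for the uniform density.

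These results assume that the search stops at $n^{\epsilon}$ for some $\epsilon<1$, and the practical choice of a range is left to ad hoc rules. We ask how large the range can be. One might hope that no restriction is needed, since a maximizer over all $m$ exists and the criterion is meant to supply its own protection against overfitting.

That hope is correct for every density on $[0,1]$ except the uniform. For uniform data, the unrestricted rule with $\alpha=1$ satisfies

$$\hat m_n\sim 0.256\,\frac{n^2}{\log n},\qquad \log g_{\hat m_n,n}(x^n)\sim 0.456\,\log n\qquad\text{a.s.} \tag{1.2}$$

The largest safe range is $0.076\,n^2/\log n$. With any smaller constant the selected histogram is strongly consistent in $L^1$ for all densities, and with any larger constant it is not. The three numbers are rounded values of constants defined in §2.

Two lines of earlier work have found the uniform distribution to be exceptional. Csiszár and Shields (2000) showed that the Bayesian estimator of the order of a Markov chain is inconsistent for uniform i.i.d. data when the order is unbounded, and Csiszár (2002) showed that a bound $o(\log n)$ restores consistency. In binary regression, Diaconis and Freedman (1993) and Coram and Lalley (2006) proved posterior consistency for certain hierarchical priors at every regression function other than the constant $\frac12$. We borrow from them the plan of comparing exponential rates when $m$ is proportional to $n$.

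The cause of (1.2), however, is particular to equal-width histograms. The partitions are not nested, and the positions of their edges at different $m$ behave like independent trials. Almost every $m$ of order $n^2/\log n$ does worse than $m=1$, but a few do better.

For histograms, the consistency results we know of restrict both the density and the number of bins. Barron, Schervish and Wasserman (1999) and Walker (2004) impose conditions on the tail of a prior on $m$, and work within the Kullback–Leibler (K–L) support of the prior. Simensen, Christensen and Hjort (2025) prove consistency of the most probable irregular histogram, allowing $o(n)$ bins and densities in $L^r$ with $r>1$. Our consistency theorem for the regular histogram needs neither a bound on $m$ nor any integrability condition.

In §2 we state the results for uniform data, including a central limit theorem for the maximized criterion and the critical size of a penalty which repairs the rule. All other densities are treated in §3, where we also find exactly which densities have a consistent posterior under every positive prior on $m$. The proofs are in §4 and §5, and an Appendix contains two Poisson approximations.

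## 2. The selection rule on uniform data

Let $x_1,x_2,\dots$ be i.i.d. with density $f$ on $[0,1]$, and fix $\alpha\ge\frac12$. Logarithms are natural. Write $I_{k,m}=[(k-1)/m,k/m)$ and $p_k=\int_{I_{k,m}}f$, and let $H_m$ be the set of densities which are constant on each $I_{k,m}$. The elements of $H_m$ with values $mp_k$ and $mN_k/n$ are denoted by $f_m$ and $\hat f_{m,n}$. We abbreviate $g_{m,n}(x^n)$ to $g_{m,n}$ and $\prod_t f(x_t)$ to $f^n$.

**Selection rule.** Given $M_n\le\infty$, let $\hat m_n$ be any maximizer of $g_{m,n}$ over $1\le m\le M_n$.

Expanding the gamma functions in (1.1) gives

$$\log g_{m,n}=S_m-D_m,\qquad S_m=\sum_{k=1}^m s(N_k),\qquad D_m=\sum_{j=0}^{n-1}\log\Big(1+\frac j{m\alpha}\Big), \tag{2.1}$$

where $s(N)=\sum_{j=0}^{N-1}\log(1+j/\alpha)$. We have $g_{1,n}=1$, while for $n\ge2$ we have $g_{m,n}<1$ as soon as the bins separate the observations. Thus $\hat m_n$ exists a.s. even when $M_n=\infty$.

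The following heuristic indicates what to expect when $f\equiv1$. Put

$$a=\frac1{2\alpha},\qquad b=\log\Big(1+\frac1\alpha\Big),\qquad \zeta_m=\frac{n^2}{m\log n},$$

and note that $\frac12<a/b<1$. When $\zeta_m$ is bounded, $D_m\approx a\zeta_m\log n$, and $S_m$ is $b$ times the number of pairs sharing a bin. About $\zeta_m\log n$ pairs lie within distance $1/m$. For a typical $m$, half of them are split by a bin edge, and the criterion is negative because $b/2<a$.

The chance that none of these pairs is split is about $n^{-\zeta_m}$, and there are nearly $n^2$ values of $m$ to try. In the region $\zeta_m<2$, therefore, some $m$ should keep every close pair together. Its criterion is positive because $b>a$.

For the exact statement, define for $\theta>0$

$$\Lambda(\theta)=\int_0^1\log\{1+(e^\theta-1)u\}\,du=\frac{\theta}{1-e^{-\theta}}-1,$$

$$J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=1-\Big(\frac{\theta/2}{\sinh(\theta/2)}\Big)^2 .$$

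The function $\Lambda$ is strictly convex. Both $\Lambda'(\theta)$ and $\Lambda(\theta)/\theta$ increase from $\frac12$ to 1, and $J$ increases from 0 to 1. For $z\ge0$ let

$$\kappa(z)=\inf_{\theta>0}\frac{2+z\Lambda(\theta)}{\theta},\qquad \Psi(z)=b\kappa(z)-az .$$

**Theorem 2.1.** *Suppose that $f\equiv1$. The following hold almost surely.*

(i) *For all $0\le y<z<\infty$, as $n\to\infty$,*
$$\frac1{\log n}\ \sup_{m:\ y\le\zeta_m\le z}\log g_{m,n}\ \longrightarrow\ \max_{[y,z]}\Psi .$$

(ii) *For a constant $z_0$ depending only on $\alpha$, and all large $n$, we have $g_{m,n}<1$ whenever $m\ge2$ and $\zeta_m\ge z_0$.*

Define $\theta_0<\theta_1$ by $\Lambda'(\theta_0)=a/b=\Lambda(\theta_1)/\theta_1$, and put

$$\tau_0=\tfrac12J(\theta_0),\qquad \tau_1=\tfrac12J(\theta_1),\qquad \gamma_0=b/\theta_1 .$$

We will see that $\Psi$ changes sign at $1/\tau_0$ and takes its maximum $2\gamma_0$ at $1/\tau_1$.

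**Theorem 2.2.** *Suppose that $f\equiv1$.*

(i) *If $\limsup M_nn^{-2}\log n<\tau_0$, then a.s. $\hat m_n=1$ for all large $n$.*

(ii) *If $M_nn^{-2}\log n\to\tau\in(\tau_0,\infty]$, and $\tau^*=\min(\tau,\tau_1)$, then a.s.*
$$\hat m_n\sim\tau^*\frac{n^2}{\log n},\qquad \log g_{\hat m_n,n}\sim\Psi(1/\tau^*)\log n,\qquad \|\hat f_{\hat m_n,n}-f\|_1\to2 .$$
*This also holds along subsequences of $n$.*

The failure in (ii) concerns the selected model and the ordinary histogram. The predictive density $(n\hat f_{m,n}+m\alpha)/(n+m\alpha)$ stays close to 1 in $L^1$, because the prior then outweighs the data.

The maximized criterion is a natural statistic for testing uniformity. Its null distribution is asymptotically normal, although it is a maximum.

**Theorem 2.3.** *If $f\equiv1$ and $M_n=\infty$, then*
$$\frac{\log g_{\hat m_n,n}-2\gamma_0\log n}{\sqrt{\log n}}\ \to\ N(0,\sigma^2)$$
*in distribution, where $\sigma^2=\gamma_0^2\,\tau_1^{-1}\int_0^1\log^2\{1+(e^{\theta_1}-1)u\}\,du$.*

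The constants have the following approximate values.

| $\alpha$ | $\tau_0$ | $\tau_1$ | $\gamma_0$ | $\sigma$ |
|---|---|---|---|---|
| $1$ | 0.076 | 0.256 | 0.228 | 1.04 |
| $\frac12$ | 0.289 | 0.499 | 0.099 | 1.42 |

A complete code must also describe $m$, at a cost of about $\log m$. Yu and Speed (1990) observe that this cost is negligible for smooth non-uniform densities. For uniform data it decides the outcome, and a fraction of it is enough.

**Theorem 2.4.** *Suppose that $f\equiv1$, and let $\tilde m_n$ minimize $-\log g_{m,n}+\gamma\log m$ over all $m\ge1$. If $\gamma>\gamma_0$, then a.s. $\tilde m_n=1$ for all large $n$. If $0\le\gamma<\gamma_0$, then $\tilde m_n\sim\tau_1n^2/\log n$ a.s.*

We do not decide the boundary cases $\tau=\tau_0$ and $\gamma=\gamma_0$.

## 3. Non-uniform densities

Write $K(f)=\int f\log f$, which may be infinite, and call $f$ non-uniform if $K(f)>0$. The basic fact is that any departure from uniformity makes the very fine partitions exponentially bad.

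**Theorem 3.1.** *Let $f$ be any non-uniform density. For each $\epsilon>0$ there are $\delta\in(0,\epsilon)$ and $\eta>0$ such that a.s., for all large $n$,*
$$\sup_{m\ge\epsilon n}g_{m,n}\le e^{-\eta n}\,g_{\lceil\delta n\rceil,n}.$$

When $K(f)=\infty$, both sides grow faster than exponentially, so their rates cannot be computed separately. We compare them directly, using a deterministic inequality for two partitions which need not be nested.

Let $F$ be the class of densities which are bounded away from zero and have a bounded derivative, and put $c_f=\frac1{12}\int f'^2/f$. Take $\alpha=1$, a non-uniform $f\in F$, and $0<\epsilon_1<\frac13<\epsilon_2<1$. Theorems 2.1 and 2.4 of Yu and Speed (1990) state that a.s., uniformly in $n^{\epsilon_1}\le m\le n^{\epsilon_2}$,

$$\log\frac{f^n}{g_{m,n}}\sim\frac{c_fn}{2m^2}+\frac m2\log\frac nm, \tag{3.1}$$

and that the best $m$ in this range is asymptotic to $(3c_fn/\log n)^{1/3}$. Part (iii) below removes both ends of this range.

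**Theorem 3.2.** *Let $f$ be any non-uniform density, and let $M_n\to\infty$, the choice $M_n=\infty$ being allowed. The following hold almost surely.*

(i) *$\hat m_n/n\to0$ and $\|\hat f_{\hat m_n,n}-f\|_1\to0$.*

(ii) *If $f$ belongs to some $H_m$, then $\hat m_n$ is eventually the least such $m$.*

(iii) *If $\alpha=1$, $f\in F$ and $M_n\ge n^{1/2}$, then $\hat m_n\sim(3c_fn/\log n)^{1/3}$.*

Theorems 2.2 and 3.2 together answer the question of §1. A range $M_n\to\infty$ gives strong consistency for all densities if $\limsup M_nn^{-2}\log n<\tau_0$. It fails for exactly one density if this limit superior exceeds $\tau_0$.

One can also average over $m$. Draw $m$ with probability $\pi_m>0$, $m\ge1$, and then draw $h\in H_m$ with Dirichlet$(\alpha,\dots,\alpha)$ bin masses. Call $\pi$ *consistent at* $f$ if the posterior expectation of $\|h-f\|_1$ tends to zero a.s.

**Theorem 3.3.** (i) *Every such $\pi$ is consistent at $f$ if and only if $K(f)<\infty$.*

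(ii) *If $\log\pi_m=o(m)$, then $\pi$ is consistent at every density.*

A density with $K(f)=\infty$ has infinite K–L divergence from every histogram, so (ii) reaches outside the K–L support of the prior.

## 4. Proofs for Section 2

Throughout, $\ell=\log n$, and $c$ and $C$ denote positive constants which may change from line to line.

**Lemma 4.1.** (i) *The function $\kappa$ is continuous and concave. It equals $z$ for $z\le2$, and it equals $z\Lambda'(\theta)$ for $z>2$, where $zJ(\theta)=2$.*

(ii) *The function $\Psi$ is positive on $(0,1/\tau_0)$ and negative on $(1/\tau_0,\infty)$. It has the unique maximum $\Psi(1/\tau_1)=2\gamma_0$, and is strictly monotone on each side of it.*

**Proof.** An infimum of affine functions is concave. The case $z\le2$ follows from $\theta-1<\Lambda(\theta)<\theta$. The derivative of $(2+z\Lambda)/\theta$ in $\theta$ is $(zJ-2)/\theta^2$, which gives the rest of (i).

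Hence $\Psi(z)=(b-a)z$ for $z\le2$. For $z>2$ we have $\Psi(z)=z\{b\Lambda'(\theta)-a\}$ with $\theta$ decreasing in $z$, and this determines the sign. Taking $\theta=\theta_1$ in the infimum gives $\Psi(z)\le2b/\theta_1$, with equality exactly when $zJ(\theta_1)=2$. Concavity gives the monotonicity. □

The next lemma covers small $m$, and will be used again in §5.

**Lemma 4.2.** (i) *For any $f$ and fixed $m$, $n^{-1}\log g_{m,n}\to K(f_m)$ a.s. If $f\in H_m$ and exactly $r$ of the $p_k$ are positive, then*
$$\log(g_{m,n}/f^n)=-\{\tfrac12(r-1)+\alpha(m-r)\}\log n+O(\log\log n)\quad\text{a.s.}$$

(ii) *If $f$ is bounded and $B>0$, there are $m_1$ and $\delta>0$ such that a.s., for all large $n$,*
$$g_{m,n}/f^n<n^{-B}e^{-m}\qquad\text{for all } m_1\le m\le\delta n .$$

**Proof.** (i) With $r$ the number of positive $p_k$, Stirling's formula gives
$$\log g_{m,n}=\sum_kN_k\log\frac{mN_k}n-\{\tfrac12(r-1)+\alpha(m-r)\}\log n+O(1)\quad\text{a.s.}$$
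The first claim follows from the strong law. The second follows because $\sum_kN_k\log(N_k/np_k)=O(\log\log n)$ a.s., by the law of the iterated logarithm.

(ii) By Markov's inequality and Lemma 1(i) of the Appendix, the bound fails at a given $m\le n$ with probability at most $Cn^{1+B/2}\{C(m/n)^{1/4}\}^m$. If $\delta<1/e$ is small and $m_1\le m\le\delta n$, this is at most
$$Cn^{1+B/2}(m/n)^{m/8}\le Cn^{1+B/2}(m_1/n)^{m_1/8}.$$
For $m_1>4B+24$ the sum over $m$ and $n$ converges, and the Borel–Cantelli lemma applies. □

**Proof of Theorem 2.1(ii).** Lemma 4.2 covers $2\le m\le\delta n$. If $m\ge\delta n$ and $\zeta_m\ge z_0$, Lemma 1(ii) of the Appendix gives $P(g_{m,n}\ge1)\le Cn^{1-cz_0}$. For large $n$ there are at most $n^2$ such $m$, so it suffices to take $cz_0>4$. □

### Close pairs

For the rest of this section $f\equiv1$. Fix $z>0$. Uniformly in $\zeta_m\le z$,

$$D_m=\frac{n(n-1)}{2m\alpha}+O(n^3/m^2)=a\zeta_m\ell+o(1). \tag{4.1}$$

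For each pair of observations at distance $d\le z\ell/n^2$, record the point $(u,v)$, where $u$ is the smaller observation and $v=n^2d/\ell$. By Lemma 2 of the Appendix, outside an event of probability $O(\ell^2/n)$ these points coincide with a Poisson process $\{(u_j,v_j):j\le\nu\}$ of intensity $\ell\,du\,dv$ on $[0,1]\times[0,z]$, and no bin with $\zeta_m\le z$ holds three observations. In that case, simultaneously for all $m$ with $\zeta_m\le z$,

$$S_m=bV_m,\qquad V_m=\#\{j:\langle mu_j\rangle<q_j(\zeta_m)\}, \tag{4.2}$$

where $\langle\cdot\rangle$ denotes fractional part and $q_j(y)=(1-v_j/y)_+$.

Let $P_v$ denote probability conditional on $\nu$ and the $v_j$. Under $P_v$ the $u_j$ are i.i.d. uniform. For $0<y\le z$ put

$$Z(y,\theta)=\sum_j\log\{1+(e^\theta-1)q_j(y)\},\qquad R(y,\theta)=\theta Z'(y,\theta)-Z(y,\theta),$$

where the prime denotes the derivative in $\theta$.

The variables $Z$, $Z'$, $R$ and $\nu$ are Poisson sums of bounded terms, with means $y\Lambda(\theta)\ell$, $y\Lambda'(\theta)\ell$, $yJ(\theta)\ell$ and $z\ell$. By Chernoff's bound, for fixed $y$, $\theta$ and $\delta>0$ there is an $\eta>0$ such that

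$$\text{each of them is within }\delta\ell\text{ of its mean with probability }1-O(n^{-\eta}). \tag{4.3}$$

We now use first and second moments, as in the random energy model of Derrida (1981).

**Lemma 4.3.** *Let $\theta>0$, possibly depending on the $v_j$.*

(i) *If $\zeta_m\le z$, then $P_v\{\theta V_m\ge Z(\zeta_m,\theta)+\xi\}\le e^{-\xi}$ for every $\xi$.*

(ii) *Let $\mathcal P$ be a nonempty set of primes $m$ with $y\le\zeta_m\le z$. Then, with $R=R(y,\theta)$,*
$$P_v\Big\{\max_{m\in\mathcal P}V_m<Z'(y,\theta)-1\Big\}\le\frac{(\nu+1)e^{R+\theta}}{|\mathcal P|}+\frac{(\nu+1)^3(z\ell)^2e^{2R+2\theta}}{n^4}.$$

**Proof.** Under $P_v$, $V_m$ is a sum of independent indicators with cumulant generating function $Z(\zeta_m,\cdot)$. Thus (i) is Markov's inequality.

For (ii), let $U_m=\#\{j:\langle mu_j\rangle<q_j(y)\}$, so that $U_m\le V_m$. The probability $p=P_v\{U_m\ge Z'-1\}$ does not depend on $m$.

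After tilting by $e^{\theta U_m}$, the variable $U_m$ is still a sum of independent indicators, now with mean $Z'$. Such a sum has a mode within 1 of its mean (Darroch, 1964), and the mode has probability at least $1/(\nu+1)$. Undoing the tilt gives
$$p\ge e^{-R-\theta}/(\nu+1).$$

Next let $m\ne m'$ be primes. For $k\ne0$, the $k$th Fourier coefficient of the indicator of an interval has modulus at most $1/(3|k|)$. The integer solutions of $km+k'm'=0$ are $(k,k')=(im',-im)$. By Parseval's identity, the indicators of $\langle mu_j\rangle<q_j(y)$ and $\langle m'u_j\rangle<q_j(y)$ therefore have covariance of modulus at most
$$\sum_{i\ne0}\frac1{9i^2mm'}\le\frac1{2mm'}.$$
Their joint law is thus within $1/(mm')$ of the product law in total variation. By independence over $j$, the law of $(U_m,U_{m'})$ is within $\nu/(mm')\le\nu(z\ell)^2n^{-4}$ of the product law.

Apply Chebyshev's inequality to the number of $m\in\mathcal P$ with $U_m\ge Z'-1$. This number is zero with probability at most $(|\mathcal P|p)^{-1}+\nu(z\ell)^2n^{-4}p^{-2}$, which gives (ii). □

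**Lemma 4.4.** *For $0<y<z$ and $\epsilon>0$ there is an $\eta>0$ such that, with probability $1-O(n^{-\eta})$,*
$$\sup_{\zeta_m\le z}S_m\le b\{\kappa(z)+\epsilon\}\ell,\qquad \max_{y\le\zeta_m\le z}S_m\ge b\{\kappa(y)-\epsilon\}\ell .$$

**Proof.** For the upper bound choose $\theta$ with $\{2+z\Lambda(\theta)\}/\theta<\kappa(z)+\epsilon/2$, and let $\delta=\theta\epsilon/6$. With probability $1-O(n^{-\delta})$ no two observations are within $n^{-2-\delta}$, and then $S_m=0$ for all $m>n^{2+\delta}$.

For the remaining $m$, use Lemma 4.3(i) with $\xi=(2+2\delta)\ell$ and a union bound. Since $Z(\zeta_m,\theta)\le Z(z,\theta)$, (4.3) shows that with probability $1-O(n^{-\eta})$ all of them satisfy
$$V_m\le\{z\Lambda(\theta)+2+3\delta\}\ell/\theta\le\{\kappa(z)+\epsilon\}\ell .$$

For the lower bound, Lemma 4.1(i) provides a $\theta$ with $yJ(\theta)<2$ and $y\Lambda'(\theta)>\kappa(y)-\epsilon/2$. Indeed, if $y\le2$ we take $\theta$ large, and otherwise we take it just below the root of $yJ=2$. By (4.3), for a small $\delta>0$ and with probability $1-O(n^{-\eta})$,
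$$R(y,\theta)\le(2-\delta)\ell,\qquad Z'(y,\theta)-1\ge\{\kappa(y)-\epsilon\}\ell,\qquad \nu\le2z\ell .$$
There are $n^{2-o(1)}$ primes with $y\le\zeta_m\le z$, so the bound in Lemma 4.3(ii) is at most $n^{-\delta+o(1)}$. In both cases (4.2) completes the proof. □

**Proof of Theorem 2.1(i).** Let $n_j=\lceil e^{\sqrt j}\rceil$, so that $\sum_jn_j^{-\eta}<\infty$ for every $\eta>0$ and $n_{j+1}/n_j\to1$. Almost surely, for all rational $y$, $z$ and $\epsilon$, the bounds of Lemma 4.4 hold at $n=n_j$ for all large $j$.

For fixed $m$, $S_m$ is nondecreasing in $n$. As $n$ runs from $n_j$ to $n_{j+1}$, both $\ell$ and $\zeta_m$ change by factors $1+o(1)$ which do not depend on $m$. Since $\kappa$ is continuous, the bounds of Lemma 4.4 therefore hold for all large $n$, for all $y$, $z$ and $\epsilon$.

By (4.1), every limit point of the quantity in (i) is at most $b\kappa(z)-ay$, and is at least $b\kappa(y)-az$ when $y>0$. Divide $[y,z]$ into short intervals, apply these bounds to each, and let their lengths tend to zero. □

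**Proof of Theorem 2.2.** In case (i), for large $n$ the range lies in $\{\zeta_m\ge y\}$ for some $y>1/\tau_0$. Theorem 2.1 and Lemma 4.1 show that eventually $g_{m,n}<1=g_{1,n}$ for every $m\ge2$ in the range.

In case (ii) the range is $\{\zeta_m\ge1/\tau+o(1)\}$. On $[1/\tau,\infty)$ the function $\Psi$ has a unique, positive maximum at $1/\tau^*$. Apply Theorem 2.1 to a small neighborhood of this point and to its complement. This gives $\zeta_{\hat m_n}\to1/\tau^*$ and the asserted value of the criterion.

Finally, $\hat f_{m,n}$ vanishes outside a set of measure at most $n/m$, so $\|\hat f_{m,n}-1\|_1\ge2(1-n/m)$. □

**Proof of Theorem 2.3.** Put $z_1=1/\tau_1$, take $z>z_1$ in (4.2), and let
$$W(y,\theta)=\ell^{-1/2}\{Z(y,\theta)-y\Lambda(\theta)\ell\},\qquad W_1=W(z_1,\theta_1).$$
The central limit theorem for Poisson sums gives $\gamma_0W_1\to N(0,\sigma^2)$.

The functions $W(\cdot,\theta_1)$ and $W(z_1,\cdot)$ are absolutely continuous. Near $z_1$ and $\theta_1$ their derivatives are centered and normalized Poisson sums of bounded terms, and so have bounded second moments. The expected oscillation of either function on a neighborhood of length $\delta$ is therefore at most $C\delta$. Consequently, for random $y_n\to z_1$ and $\theta_n\to\theta_1$ in probability,

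$$W(y_n,\theta_1)=W_1+o_P(1),\qquad W(z_1,\theta_n)=W_1+o_P(1). \tag{4.4}$$

For an upper bound, use Lemma 4.3(i) with $\theta=\theta_1$ and $\xi=2\ell+\ell^{1/3}$, and recall that $b\Lambda(\theta_1)/\theta_1=a$. With probability tending to one, all $m\le n^2$ with $\zeta_m\le z$ satisfy
$$\log g_{m,n}\le\gamma_0\{2\ell+\ell^{1/2}W(\zeta_m,\theta_1)+\ell^{1/3}\}+o(1).$$
Theorem 2.2 and (4.4) now give
$$\log g_{\hat m_n,n}\le2\gamma_0\ell+\gamma_0\ell^{1/2}W_1+o_P(\ell^{1/2}).$$

For a lower bound, note that $R(z_1,\theta)$ is continuous and nondecreasing in $\theta$, that $R(z_1,\theta)/\ell\to z_1J(\theta)$ in probability, and that $z_1J(\theta_1)=2$. With probability tending to one we can therefore solve $R(z_1,\theta_n)=2\ell-\ell^{1/3}$, and $\theta_n\to\theta_1$ in probability.

By the prime number theorem with its classical error term, at least $cn^2/\ell^3$ primes satisfy $z_1\le\zeta_m\le z_1+1/\ell$. Lemma 4.3(ii) shows that with probability tending to one, one of them has
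$$V_m+1\ge Z'(z_1,\theta_n)=\frac{2\ell-\ell^{1/3}+Z(z_1,\theta_n)}{\theta_n}\ge\kappa(z_1)\ell+\frac{\ell^{1/2}W(z_1,\theta_n)-\ell^{1/3}}{\theta_n}.$$
By (4.1), (4.2) and (4.4), this $m$ has $\log g_{m,n}\ge\Psi(z_1)\ell+\gamma_0\ell^{1/2}W_1+o_P(\ell^{1/2})$. Since $\Psi(z_1)=2\gamma_0$, the two bounds agree. □

**Proof of Theorem 2.4.** By Theorem 2.1(ii), only $m=1$ and those $m$ with $\zeta_m\le z_0$ need be considered. For the latter the penalty is at least $(2\gamma-o(1))\ell$, and it equals $(2\gamma+o(1))\ell$ when $\zeta_m$ is near $1/\tau_1$.

If $\gamma>\gamma_0$, Theorem 2.1(i) shows that all of them eventually lose to $m=1$. If $\gamma<\gamma_0$, the best $m$ with $\zeta_m$ in a small neighborhood of $1/\tau_1$ eventually beats $m=1$ and every $m$ outside that neighborhood. □

## 5. Proofs for Section 3

Let $N_m(t)$ be the count of the bin $I_{k,m}$ containing $x_t$, and put $\psi(N)=s(N)/N$. Then
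$$S_m=\sum_{t=1}^n\psi(N_m(t)).$$
The function $\psi$ is nondecreasing, $\psi(1)=0$, and $\psi(N)-\log N\to-1-\log\alpha$.

Let $Y_\mu$ have the Poisson law $P_\mu$ with mean $\mu$, and define
$$\psi_L(N)=\psi(\min(N,L)),\qquad \chi(\mu)=E\psi(1+Y_\mu),\qquad \chi_L(\mu)=E\psi_L(1+Y_\mu).$$
Jensen's inequality, applied to $1+Y_\mu$ and to its reciprocal, gives $\max(0,\log\mu)\le E\log(1+Y_\mu)\le\log(1+\mu)$. Hence

$$\chi(\mu)-\log(1+\mu)\ \text{ is bounded, and tends to }-1-\log\alpha\text{ as }\mu\to\infty. \tag{5.1}$$

Put $d(\lambda)=(1+\alpha/\lambda)\log(1+\lambda/\alpha)-1$. Comparing the sum $D_m$ with an integral gives

$$0\le nd(\lambda)-D_m\le\log(1+\lambda/\alpha),\qquad \lambda=n/m. \tag{5.2}$$

We also need the negative binomial law with shape $\alpha$ and mean $\lambda$, which can be written as

$$Q_\lambda(N)=P_\lambda(N)\,e^{s(N)+\lambda}(1+\lambda/\alpha)^{-\alpha-N}. \tag{5.3}$$

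The following quantity plays the role of the redundancy per observation when there are $\lambda$ observations per bin.

**Lemma 5.1.** *For every density $f$,*
$$\rho(\lambda)=\int f\{\log f-\chi(\lambda f)\}+d(\lambda)$$
*is finite and tends to zero as $\lambda\to\infty$. If $f$ is non-uniform, then $\inf_{0<\lambda\le\lambda_2}\rho(\lambda)>0$ for each $\lambda_2<\infty$.*

**Proof.** By (5.1), $\rho$ is finite. For $\lambda\ge1$ the function $f\{\log f-\chi(\lambda f)+d(\lambda)\}$ is bounded in modulus by $Cf+1$, and it tends pointwise to zero as $\lambda\to\infty$. This proves the first claim.

Using (5.3) and $Es(Y_\mu)=\mu\chi(\mu)$, we find that the K–L divergence satisfies
$$\lambda^{-1}\mathrm{KL}(P_{\lambda y}\,\|\,Q_\lambda)=y\log y-y\chi(\lambda y)-y+(y+\alpha/\lambda)\log(1+\lambda/\alpha).$$
Putting $y=f(x)$ and integrating gives $\rho(\lambda)$. The integrand is positive, since $Q_\lambda$ is not a Poisson law. It is continuous in $\lambda$, and tends to $f\log f-f+1$ as $\lambda\to0$. By Fatou's lemma, $\rho$ is lower semicontinuous and $\liminf_{\lambda\to0}\rho(\lambda)\ge K(f)>0$. The second claim follows. □

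The next inequality controls heavily occupied bins without any assumption on $f$.

**Lemma 5.2.** *For all data, all $m\ge m'$ and all $T\subset\{1,\dots,n\}$,*
$$\sum_{t\in T}\{\psi(N_m(t))-\psi(N_{m'}(t))\}_+\le C\sqrt{n|T|},$$
*where $C$ depends only on $\alpha$.*

**Proof.** Let $N'_k$ be the counts for $m'$ bins, with $N'_0=N'_{m'+1}=0$. If $x_t\in I_{k,m'}$, its bin of width $1/m$ lies within $I_{k,m'}$ and the two adjacent bins. Hence
$$\sum_{t=1}^n\frac{N_m(t)}{N_{m'}(t)}\le\sum_k(N'_{k-1}+N'_k+N'_{k+1})\le3n .$$
Since $\psi(N)-\log N$ is bounded, each term in the lemma is at most $C+\{N_m(t)/N_{m'}(t)\}^{1/2}$. Now apply the Cauchy–Schwarz inequality. □

We will use the inequality of McDiarmid (1989): a function of $n$ independent variables which changes by at most $C$ when one variable is altered deviates from its mean by $\epsilon n$ with probability at most $2\exp(-2\epsilon^2n/C^2)$. We also use the standard fact that $f_m\to f$ in $L^1$.

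**Lemma 5.3.** *Let $0<\lambda_1<\lambda_2<\infty$.*

(i) *If $h$ is an eventually constant function on the positive integers, then a.s., uniformly in $\lambda=n/m\in[\lambda_1,\lambda_2]$,*
$$\frac1n\sum_th(N_m(t))-\int f(x)\,Eh(1+Y_{\lambda f(x)})\,dx\to0 .$$

(ii) *Let $T_n$ be the set of $t\le n$ for which $x_t$ is within $\lambda_1/n$ of another of the first $n$ observations. Then a.s.*
$$\limsup|T_n|/n\le\beta(\lambda_1):=\int f\min(1,2\lambda_1f).$$

**Proof.** The sum in (i) is $\sum_kN_kh(N_k)$, and $Nh(N)$ has bounded increments. In (ii), inserting or deleting a point affects the membership only of that point and its two neighbors. Both quantities therefore have bounded differences. As only $O(n)$ values of $m$ occur, it suffices to consider expectations.

In (i), given $x_t=x$, the variable $N_m(t)-1$ is binomial with parameters $n-1$ and $f_m(x)/m$. By Le Cam's inequality, its total variation distance from $P_{\lambda f(x)}$ is at most
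$$(\lambda f_m^2+f_m)/m+\lambda|f_m-f|,$$
evaluated at $x$. This tends to zero in measure, uniformly in $\lambda\le\lambda_2$, and dominated convergence applies.

In (ii), $E|T_n|/n\le\int f(x)\min\{1,nP(|x_1-x|\le\lambda_1/n)\}\,dx$. This tends to $\beta(\lambda_1)$ by Lebesgue's differentiation theorem. □

**Proof of Theorem 3.1.** Let $\rho_*>0$ be the smaller of $K(f)$ and $\inf_{0<\lambda\le1/\epsilon}\rho(\lambda)$. Choose $\lambda'>1/\epsilon$ with $\rho(\lambda')<\rho_*/2$, and put
$$\delta=1/\lambda',\qquad m'=\lceil\delta n\rceil,\qquad \Delta_m=n^{-1}\log(g_{m,n}/g_{m',n}).$$
We show that eventually $\Delta_m\le-\rho_*/4$ for all $m\ge\epsilon n$, treating two ranges in turn.

*The range $m\ge n/\lambda_1$.* As $L\to\infty$, the quantity $\int f\chi_L(\lambda'f)-d(\lambda')$ increases to $K(f)-\rho(\lambda')$, which may be infinite. Fix $L$ for which it exceeds $\rho_*/2$.

Let $\lambda_1<1/\epsilon$ and $m\ge n/\lambda_1$. Then $N_m(t)=1$ for $t\notin T_n$, so Lemma 5.2 gives
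$$S_m-S_{m'}\le C\sqrt{n|T_n|}+\psi(L)|T_n|-\sum_{t=1}^n\psi_L(N_{m'}(t)).$$
We have $D_m\ge0$, and $D_{m'}/n\to d(\lambda')$ by (5.2). Lemma 5.3 now yields
$$\limsup_n\ \sup_{m\ge n/\lambda_1}\Delta_m\le C\sqrt{\beta(\lambda_1)}+\psi(L)\beta(\lambda_1)-\rho_*/2 .$$
Fix $\lambda_1$ so small that the right side is less than $-\rho_*/4$.

*The range $\lambda=n/m\in[\lambda_1,1/\epsilon]$.* Take a new $L$, and let $T=\{t:N_m(t)>L\}$. Since $\psi-\psi_L=(\psi-\psi(L))_+$, Lemma 5.2 gives
$$S_m-S_{m'}\le\sum_t\{\psi_L(N_m(t))-\psi_L(N_{m'}(t))\}+C\sqrt{n|T|}.$$
By Lemma 5.3(i), $|T|/n\le\beta_L+o(1)$ uniformly in this range, where $\beta_L=\int fP(Y_{\lambda'f}\ge L)\to0$ as $L\to\infty$.

The function $r_L=\chi-\chi_L$ is nondecreasing. Therefore
$$\int f\{\chi_L(\lambda f)-\chi_L(\lambda'f)\}\le\int f\{\chi(\lambda f)-\chi(\lambda'f)\}+\omega_L,$$
where $\omega_L=\int f\{r_L(\lambda'f)-r_L(\lambda_1f)\}$. The integrand of $\omega_L$ tends to zero pointwise, and by (5.1) it is at most $f\{\chi(\lambda'f)-\chi(\lambda_1f)\}\le Cf$. Thus $\omega_L\to0$.

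Combining these facts with Lemma 5.3(i) and (5.2), we obtain, uniformly in this range,
$$\Delta_m\le\rho(\lambda')-\rho(\lambda)+\omega_L+C\sqrt{\beta_L}+o(1).$$
Since $\rho(\lambda')-\rho(\lambda)<-\rho_*/2$, a large $L$ completes the proof. □

**Lemma 5.4.** *Let $f$ be any density.*

(i) *For each $\epsilon>0$, $\limsup_n\max_{m\le\epsilon n}\|\hat f_{m,n}-f_m\|_1\le\sqrt\epsilon$ a.s.*

(ii) *If $f\notin H_m$, there is an $m''$ with $g_{m,n}/g_{m'',n}\to0$ a.s.*

**Proof.** The norm in (i) has mean at most $\sum_k\sqrt{p_k/n}\le\sqrt{m/n}$, and changes by at most $2/n$ when one observation is altered. McDiarmid's inequality gives (i).

For (ii), some multiple $m''$ of $m$ has $f_{m''}\ne f_m$. Then $K(f_{m''})>K(f_m)$ by strict convexity, and Lemma 4.2(i) applies. □

**Proof of Theorem 3.2.** (i) If the range contains some $m\ge\epsilon n$, it contains $\lceil\delta n\rceil$ as well. Theorem 3.1 therefore gives $\hat m_n<\epsilon n$ eventually. Only finitely many $m$ have $\|f_m-f\|_1>\epsilon$, and each of them is eventually rejected by Lemma 5.4(ii). Hence $\limsup\|\hat f_{\hat m_n,n}-f\|_1\le\epsilon+\sqrt\epsilon$ for every $\epsilon>0$.

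(ii) Let $m_0$ be the least $m$ with $f\in H_m$. It is the least common denominator of the jump points, so $f\in H_m$ exactly when $m_0$ divides $m$. The quantity $\frac12(r-1)+\alpha(m-r)$ in Lemma 4.2(i) increases strictly along the multiples of $m_0$. Together with Lemma 5.4(ii), this eventually excludes each fixed $m\ne m_0$.

Take $B$ larger than the value of this quantity at $m_0$. Lemma 4.2(ii) excludes $m_1\le m\le\delta n$, and part (i) excludes $m>\delta n$.

(iii) By the result quoted at (3.1), it suffices to show that eventually $n^{1/5}\le\hat m_n\le n^{1/2}$. At $m=\lceil n^{1/3}\rceil$, (3.1) gives $g_{m,n}/f^n\ge\exp(-n^{2/5})$ eventually. Lemma 4.2(ii) and part (i) then exclude $m>n^{1/2}$.

Now let $m<n^{1/5}$. The ratio $g_{m,n}/f_m^n$ depends only on the counts and has mean 1, so eventually it is at most $n^3$ for all such $m$. Freedman and Diaconis (1981) show that $m^2\|f-f_m\|_2^2\to\frac1{12}\int f'^2>0$. Since $f$ is bounded and lies in no $H_m$, it follows that $\int\sqrt{ff_m}\le1-c/m^2$ for all $m$. By Markov's inequality,
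$$P\{f_m^n/f^n\ge e^{-cn/m^2}\}\le e^{-cn/(2m^2)}.$$
Thus eventually $g_{m,n}/f^n\le n^3\exp(-cn^{3/5})$ for all $m<n^{1/5}$, and these $m$ are excluded too. □

**Proof of Theorem 3.3.** If $f\equiv1$, the posterior odds against $m=1$ are $\sum_{m\ge2}\pi_mg_{m,n}/\pi_1$. Up to a constant, this is the likelihood ratio of a law on sequences under which the empirical distribution has a non-uniform limit. That law is singular with respect to the true one, so the odds tend to zero a.s.

Now let $f$ be non-uniform, and let $m'=\lceil\delta n\rceil$. By Theorem 3.1, for any $m''$ the posterior probability of $\{m\ge\epsilon n\}$ is eventually at most

$$e^{-\eta n}g_{m',n}/(\pi_{m''}g_{m'',n}). \tag{5.4}$$

If $\log\pi_m=o(m)$, take $m''=m'$. If $K(f)<\infty$, use Fatou's lemma to fix $m''$ with $K(f_{m''})>K(f)-\eta/2$. By Markov's inequality $g_{m',n}\le n^2f^n$ eventually, and $n^{-1}\log f^n\to K(f)$. In either case (5.4) tends to zero.

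By Lemma 5.4(ii), the finitely many $m$ with $\|f_m-f\|_1>\epsilon$ also lose their posterior mass. Given $m\le\epsilon n$, the Dirichlet mean and variance formulas bound the posterior expectation of $\|h-\hat f_{m,n}\|_1$ by $2\alpha\epsilon+\sqrt\epsilon$. With Lemma 5.4(i), this proves (ii) and the sufficiency in (i).

For the necessity, suppose that $K(f)=\infty$. Lemma 5.3(i), applied to $\psi_L$ with $m=n$, gives $n^{-1}\log g_{n,n}\to\infty$ a.s. Choose constants $A_n\uparrow\infty$ with $P(\log g_{n,n}\ge2nA_n)\to1$, and then $n_1<n_2<\cdots$ with $\log n_{j-1}\le A_{n_j}$. Let $k_m$ be the largest $n$ with $A_n<\log m$, or 0 if there is none. Take $\pi_m$ proportional to $2^{-j}$ if $m=n_j$, and to $2^{-m}\exp(-k_m^2)$ otherwise.

Let $n=n_j$, and consider $m\notin\{n_j,n_{j+1},\dots\}$. If $\log m\le A_n$, then $g_{m,n}\le m^n\le e^{nA_n}$. Otherwise $\pi_m\le C2^{-m}e^{-n^2}$, while $g_{m,n}\le(1+n/\alpha)^n$. These $m$ therefore contribute at most $e^{nA_n}+C$ to $\sum_m\pi_mg_{m,n}$. With probability tending to one, $m=n$ contributes at least $c2^{-n}e^{2nA_n}$. Hence the posterior mass of $\{m\ge n\}$ tends to one in probability along the $n_j$.

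When $m\ge n$, at least half of the bins have $N_k\le1$. For such a bin, the posterior law of $(n+m\alpha)\int_{I_{k,m}}h$ approaches a gamma law with shape $\alpha$ or $\alpha+1$. Its mean absolute deviation about any constant is therefore at least some $c>0$. Given any $m\ge n$, the posterior expectation of $\|h-f\|_1$ is thus at least $cm/\{2(n+m\alpha)\}\ge c/(2+2\alpha)$, and $\pi$ is not consistent at $f$. □

## APPENDIX

We prove here the two Poisson approximations used in §4. The first concerns the bin counts.

**Lemma 1.** (i) *If $f$ is bounded, then $E(g_{m,n}/f^n)^{1/2}\le Cn\{C(m/n)^{1/4}\}^m$ for $m\le n$.*

(ii) *If $f\equiv1$ and $\delta>0$, then $Eg_{m,n}^{1/2}\le Cn\exp(-cn^2/m)$ for $m\ge\delta n$.*

**Proof.** Put $\lambda=n/m$. Conditionally on the bin containing $x_t$, the mean of $\{f_m(x_t)/f(x_t)\}^{1/2}$ is at most 1. Hence $E(g_{m,n}/f^n)^{1/2}\le E(g_{m,n}/f_m^n)^{1/2}$. By (2.1), (5.2) and (5.3),
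$$\frac{g_{m,n}}{f_m^n}\le(1+\lambda/\alpha)\prod_k\frac{Q_\lambda(N_k)}{P_{np_k}(N_k)}.$$
The counts are distributed as independent Poisson variables with means $np_k$, conditioned to have sum $n$. The conditioning event has probability at least $cn^{-1/2}$. Therefore
$$E(g_{m,n}/f^n)^{1/2}\le Cn\prod_kA(np_k,\lambda),\qquad A(\mu,\lambda)=\sum_{N\ge0}\sqrt{P_\mu(N)Q_\lambda(N)}.$$

For (i), note that $Q_\lambda(N)\le C\lambda^{-\alpha}(N+1)^{\alpha-1}$. Let $w(N)=1+(N-\mu)^2/(1+\mu)$. Then
$$\sum_N\frac1{w(N)}\le C(1+\mu)^{1/2},\qquad Ew(Y_\mu)^2\le C,\qquad E(1+Y_\mu)^{2\alpha-2}\le C(1+\mu)^{2\alpha-2}.$$
Two applications of the Cauchy–Schwarz inequality give
$$A(\mu,\lambda)^2\le C\lambda^{-\alpha}\Big\{\sum_N\frac1{w(N)}\Big\}E\{w(Y_\mu)(1+Y_\mu)^{\alpha-1}\}\le C\lambda^{-\alpha}(1+\mu)^{\alpha-1/2}.$$
Since $\alpha\ge\frac12$, $\lambda\ge1$ and $np_k\le C\lambda$, we obtain $A(np_k,\lambda)\le C\lambda^{-1/4}$.

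For (ii), we have $np_k=\lambda\le1/\delta$. The function $1-A(\lambda,\lambda)=\frac12\sum_N\{\sqrt{P_\lambda(N)}-\sqrt{Q_\lambda(N)}\}^2$ is continuous and positive. As $\lambda\to0$, its term with $N=2$ is asymptotic to $\frac14\lambda^2(\sqrt{1+1/\alpha}-1)^2$. Thus $A(\lambda,\lambda)\le e^{-c\lambda^2}$ on $(0,1/\delta]$, and $m\lambda^2=n^2/m$. □

The second is a quantitative form of the Poisson limit for short distances, see Silverman and Brown (1978).

**Lemma 2.** *Let $f\equiv1$, fix $z>0$, and put $w=z\ell/n^2$. The points $(u,v)$ defined in §4 can be coupled with a Poisson process of intensity $\ell\,du\,dv$ on $[0,1]\times[0,z]$ so that, with probability $1-O(\ell^2/n)$, the two coincide and no interval of length $w$ contains three observations.*

**Proof.** The probability of three such observations is $O(n^3w^2)=O(\ell^2/n)$.

For the coupling we use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose that each of finitely many indicators $X_i$ is independent of the family of those outside a neighborhood $B_i\ni i$. Then their joint law is within $4(b_1+b_2)$, in total variation, of that of independent Poisson variables with the same means, where
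$$b_1=\sum_i\sum_{j\in B_i}EX_i\,EX_j,\qquad b_2=\sum_i\sum_{j\in B_i,\,j\ne i}EX_iX_j .$$

Partition $[0,1]\times[0,z]$ into finitely many cells. For each pair of observations and each cell, take the indicator that the pair produces a point in that cell. Call two indicators neighbors if their pairs share an observation. Then $b_1$ and $b_2$ are each at most $\binom n2\cdot2n\cdot(2w)^2=O(\ell^2/n)$, whatever the partition.

Refining the partition shows that the point process is within $O(\ell^2/n)$ of the Poisson process with the same mean measure. That measure is $(1-1/n)\ell\,du\,dv$ on $\{u+v\ell/n^2\le1\}$, and it differs from $\ell\,du\,dv$ by a measure of total mass $O(\ell/n)$. This completes the proof. □
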